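# Polytopic Matrix Factorization with an Unknown Polytope: Exact Identifiability from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic matrix factorization (PMF) explains data as an unknown linear image of latent vectors that lie in a polytope. Its identifiability theory takes the polytope as given and requires a sample on every facet, although the polytopes that express sparsity have exponentially many facets. We show that neither requirement is necessary. To every polytope we attach an affine invariant $k$ that, roughly, counts its facets up to reflection symmetry. For the $\ell_1$-norm-ball in $\mathbb R^r$ it equals $r+1$. We prove that $k^{O(1)}$ random boundary samples make a volume-normalized determinant maximization exact, even when it searches over all polytopes of complexity at most $k$. The recovered domain is stable under bounded perturbations. For polytopes defined by nonnegativity and overlapping sparse groups, the factors and the groups themselves are recovered, apart from explicit ambiguities on two or four components. The proof rests on a rigidity theorem: two polytopes of complexity at most $k$ that differ in a small fraction $\varepsilon$ of their volume agree up to a dilation by $1+k^{O(1)}\varepsilon$.

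## I. Introduction

A matrix factorization can reveal latent components only if its factors are essentially unique. One way to obtain uniqueness without statistical independence is to confine the latent vectors to a domain and require them to be well spread in it. This approach has been developed for the nonnegative orthant and the simplex [2]–[4], the $\ell_\infty$-norm-ball [5], and the $\ell_1$-norm-ball [6].

Tatli and Erdogan [1] extended it to general polytopes. They call the latent vectors *sufficiently scattered* if their convex hull contains the maximum volume inscribed ellipsoid (MVIE) of the polytope, subject to a tightness condition. Under this assumption, determinant maximization (Det-Max) recovers the factors up to a linear symmetry of the polytope. The appeal of the framework is that different subvectors can be given different attributes, such as nonnegativity or sparsity. The resulting polytopes are used for correlated source separation in [7], and a graph automorphism test for their symmetries is given in [8].

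This theory has three limitations.

- **The polytope must be known.** The user has to specify in advance which latent components are nonnegative and which subvectors are sparse.
- **Every facet must contain a sample.** A sparse signed subvector of length $n$ contributes $2^n$ facets, and a generic boundary sample lies on only one of them.
- **Every facet must touch the MVIE.** This follows from condition (PMF.SS.ii) of [1]. It already fails for the octagon $\{\|x\|_\infty\le1,\ \|x\|_1\le 3/2\}$, which therefore has no sufficiently scattered sample.

We therefore ask: *can a polynomial number of samples determine the mixing matrix and the polytope together, exactly, when almost every facet contains no sample?* We show that it can.

Earlier sample bounds either treat one particular domain or give approximate conclusions. Hu and Huang [9] analyze a volume criterion for $\ell_1$ dictionary learning with Bernoulli–Gaussian coefficients. Parallelepipeds, simplices and linear images of $\ell_p$-balls can be learned approximately from uniform samples [10], [11]. For polytopes with few facets, polynomially many samples give a small error in volume, whereas general convex bodies require $2^{\Omega(\sqrt r)}$ samples [12]. Our probabilistic step is the standard Vapnik–Chervonenkis (VC) argument behind such volume bounds. The new part is geometric, and it turns a small error in volume into no error at all.

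The main contributions are the following:

- We give a scattering condition that can be met in every polytope. Under it, Det-Max is exact even if the polytope is unknown (Theorem 2).
- We show that polynomially many random samples satisfy this condition (Theorem 3). For the polytopes of [1], [7], the attributes are then recovered along with the factors (Corollary 1).
- We bound the error for perturbed samples and for samples that lie in the interior (Theorem 4).
- We prove the underlying rigidity inequality for polytopes (Theorem 1).

As in [1], the guarantees concern global optima. We do not give an efficient algorithm, and the exponents produced by our proof are large.

Section II states the problem and the scattering condition. Section III examines special polytopes. Section IV contains the general results, and Section V proves the rigidity theorem. Section VI concludes. Appendix A lists the published facts (F1)–(F5) that we use, and Table I collects the notation.

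**Table I. Notation**

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or operator norm of a matrix |
| $\mathcal B_p$ | unit $\ell_p$-norm-ball |
| $\mathrm{conv}(S)$ | convex hull of the columns of $S$ |
| $\mathrm{bd}(P)$, $z_P$ | boundary and centroid of $P$ |
| $P[c]$ | the dilate $z_P+c(P-z_P)$ |
| $\triangle$ | symmetric difference |
| $d(P,Q)$ | $\mathrm{vol}(P\triangle Q)/\mathrm{vol}(P)$ |
| $R_u$ | the reflection $I-2uu^T$, for a unit vector $u$ |
| $C$, $C_0$ | absolute constants; $C$ may vary between statements |

## II. Blind Polytopic Matrix Factorization Problem

### A. Data Model

All polytopes are convex and full-dimensional in $\mathbb R^r$, with $r\ge2$. We observe
$$Y=H_gS_g,\tag{1}$$
where $H_g\in\mathbb R^{M\times r}$ has full column rank and the columns of $S_g\in\mathbb R^{r\times N}$ lie in a polytope $P$. We know only that $P$ belongs to a family $\mathcal F$, which may be infinite.

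### B. The Criterion for Identification

To compare different polytopes, we normalize the Det-Max objective by volume:
$$\max_{H,\,S,\,Q\in\mathcal F}\ \frac{\det(SS^T)}{\mathrm{vol}(Q)^2}\quad\text{subject to}\quad Y=HS,\quad \mathrm{conv}(S)\subseteq Q.\tag{2}$$
Here $H\in\mathbb R^{M\times r}$ and $S\in\mathbb R^{r\times N}$. For $\mathcal F=\{P\}$, this is the problem of [1].

If $S_g$ has rank $r$, every feasible point has $S=AS_g$ and $H=H_gA^{-1}$ for an invertible $A$. Its objective value is
$$\det(S_gS_g^T)\big/\mathrm{vol}(A^{-1}Q)^2.\tag{3}$$
Thus (2) seeks the smallest polytope of the form $A^{-1}Q$ that contains the latent samples.

### C. Proposed Identifiability Condition

The *cone measure* $\nu_P$ is the law of a uniform point of $P$ after radial projection from $z_P$ onto $\mathrm{bd}(P)$. The mass of a facet is the fraction of $\mathrm{vol}(P)$ in the pyramid over that facet with apex $z_P$. An *affine reflection* is an affine involution whose fixed points form a hyperplane.

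**Definition 1 (Complexity).** The complexity $\kappa(P)$ is the least integer $k\ge r+1$ for which there is a group $G$, generated by affine reflections that preserve $P$, such that

1. $G$ contains at most $k$ reflections, and
2. every $G$-orbit of facets has $\nu_P$-mass at least $1/k$.

The trivial group is allowed, so every polytope has finite complexity. Complexity is invariant under invertible affine maps. The reflections are not supplied to (2), and different candidates may have unrelated groups.

**Definition 2 (Scattered Factor).** A matrix with columns in $P$ is *$(k,\delta)$-scattered* if every polytope $Q$ that contains its columns and has $\kappa(Q)\le k$ satisfies
$$\nu_P(\mathrm{bd}(P)\setminus Q)\le\delta .$$

This condition is deterministic. It holds if the columns include the vertices of $P$, and it survives the addition of arbitrary columns from $P$. It neither implies nor is implied by the MVIE condition of [1].

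## III. Special PMF Cases

### A. Sparse and Antisparse Polytopes

Under sign changes, $\mathcal B_1$ has one orbit of facets and $\mathcal B_\infty$ has $r$ orbits of equal mass. Their nonnegative versions are a simplex and an affine copy of the cube. Hence all four special polytopes of [1] have complexity $r+1$.

The unit ball of a sorted weighted $\ell_1$-norm has one orbit of facets under signed permutations, so its complexity is at most $r^2$.

### B. Feature Polytopes

Partition $\{1,\dots,r\}$ into signed indices $I_s$ and nonnegative indices $I_+$. Let $\mathcal J$ be a family of nonempty *groups* that cover $\{1,\dots,r\}$, none containing another. The associated *feature polytope* [1], [7] is
$$P=\Big\{x\ \Big|\ x_i\ge0\ \ (i\in I_+),\quad \sum_{i\in J}|x_i|\le1\ \ (J\in\mathcal J)\Big\}.\tag{4}$$
It has two kinds of facets:

- the *walls* $x_i=0$, for $i\in I_+$;
- the *outer facets* $\langle p,x\rangle=1$, where the support of $p$ is a group $J$, with entries $1$ on $J\cap I_+$ and $\pm1$ on $J\cap I_s$.

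Let $\eta_J$ be the probability that $J$ has the largest $\ell_1$-norm among the groups at a uniform point of $P$. Put $\eta=\min_J\eta_J$.

**Proposition 1.** *A feature polytope satisfies $\kappa(P)\le\lceil(r+1)\max(r,1/\eta)\rceil$.*

*Proof.* Let $G$ consist of the sign changes on $I_s$. The outer facets of a group $J$ form one orbit. Their pyramids with apex $0$ occupy the fraction $\eta_J$ of $P$. By (F2), moving the apex to $z_P$ retains at least $1/(r+1)$ of that volume.

For the wall $F$ on $x_i=0$, we have $P\subseteq F+[0,1]e_i$. Also $(z_P)_i\ge1/(r+1)$ by (F2). So the wall has mass at least $1/(r(r+1))$. ∎

Two feature descriptions can define linearly equivalent polytopes. The next definition lists the reasons for this.

**Definition 3 (Ambiguous Set).** A set $T\subseteq I_s$ is *ambiguous* if one of the following holds:

- (i) $|T|=2$, and every group contains both elements of $T$ or neither.
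- (ii) $|T|\in\{2,4\}$, and every group $J$ that meets $T$ satisfies $|J\cap T|=|T|/2$ and $J\triangle T\in\mathcal J$.

**Proposition 2.** *A feature polytope $P$ has no ambiguous set if and only if every matrix $A$ for which $AP$ is a feature polytope is a signed permutation.*

The elementary proof is in Appendix B. Related results on isometries of infinite-dimensional norms of this form appear in [13].

As an example, arrange $r=n^2$ signed components in a square array with $n\ge4$, and make every row and every column a group. The polytope has $2n\cdot2^n$ facets, which form $2n$ orbits of equal mass, so $\kappa=r+1$. No two components belong to exactly the same groups, and any two groups differ in at least six elements. Hence there is no ambiguous set.

## IV. Generalized Blind PMF

Our results rest on the following inequality, which is proved in Section V.

**Theorem 1 (Volume Rigidity).** *There is an absolute constant $C_0\ge1$ such that the following holds with $L=k^{C_0}$. If $\kappa(P),\kappa(Q)\le k$ and $\varepsilon=d(P,Q)\le1/L$, then*
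$$P\big[(1+L\varepsilon)^{-1}\big]\subseteq Q\subseteq P[1+L\varepsilon].$$

For general convex bodies, a volume error $\varepsilon$ controls the Hausdorff distance only to order $\varepsilon^{1/r}$ [14]. Nor is it enough that $P$ alone has low complexity. For $r\ge3$, deleting one facet inequality from $\mathcal B_1$ gives $\varepsilon=2^{1-r}/(r-2)$, while the required dilation factor is $1+2/(r-2)$.

From now on we fix $L=k^{C_0}$ and put $\delta_k=1/(4kL)$.

### A. Exact Identifiability

**Lemma 1.** *Let $\kappa(P)\le k$, and let $S_g$ be $(k,\delta_k)$-scattered.*

*(a) We have $\mathrm{conv}(S_g)\supseteq P[1/k]$. In particular, $S_g$ has rank $r$.*

*(b) Suppose that $Q\supseteq\mathrm{conv}(S_g)$, $\kappa(Q)\le k$, and $\mathrm{vol}(Q)=(1+\xi)\mathrm{vol}(P)$ for a real number $\xi\le1/(2L)$. Then $d(P,Q)\le2\xi$.*

*Proof.* Translate so that $z_P=0$.

(a) Fix $w\ne0$. Let $y\in P$ maximize $\langle w,\cdot\rangle$, with value $h>0$. The set
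$$\tfrac r{r+1}\big(P\cap\{\langle w,x\rangle\ge0\}\big)+\tfrac1{r+1}y$$
lies in $P\cap\{\langle w,x\rangle\ge h/k\}$. By (F2), it has at least $e^{-2}$ of the volume of $P$. Radial projection does not decrease $\langle w,x\rangle$ on this set, so
$$\nu_P\{\langle w,x\rangle\ge h/k\}\ge e^{-2}>\delta_k .$$
If all columns lay in the open half-space $\langle w,x\rangle<h/k$, a large simplex inside that half-space would contain them. A simplex has complexity $r+1$, so this contradicts Definition 2. Comparing support functions gives (a).

(b) Put $\varepsilon=d(P,Q)$ and $v=\mathrm{vol}(P\setminus Q)/\mathrm{vol}(P)$, so that
$$\varepsilon=2v+\xi .$$
By (a), $0\in Q$. Hence $P\setminus Q$ is covered by the segments from $0$ to the points of $\mathrm{bd}(P)\setminus Q$. This gives $v\le\delta_k$, and so $\varepsilon\le1/L$.

Theorem 1 now shows that $Q$ contains the inner fraction $(1+L\varepsilon)^{-1}$ of each of these segments. The bound on $v$ therefore improves to
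$$v\le\delta_k\big(1-(1+L\varepsilon)^{-r}\big)\le\delta_k\,rL\varepsilon\le\varepsilon/4 .$$
Thus $\varepsilon\le\varepsilon/2+\xi$. ∎

**Theorem 2 (Blind Identifiability).** *Let $\mathcal F$ be any family of polytopes of complexity at most $k$, and let $P\in\mathcal F$. If $S_g$ is $(k,\delta_k)$-scattered, then the global optima of (2) are exactly the triples*
$$H_*=H_gA^{-1},\qquad S_*=AS_g,\qquad Q_*=AP\in\mathcal F,\tag{5}$$
*with $A$ invertible.*

*Proof.* By Lemma 1(a), formula (3) applies. The triples (5) are feasible and have the same objective value as $(H_g,S_g,P)$.

Suppose that a feasible triple has at least this value. Then $A^{-1}Q$ contains the columns of $S_g$, has complexity at most $k$, and has volume at most $\mathrm{vol}(P)$. Lemma 1(b) with $\xi\le0$ gives $d(P,A^{-1}Q)=0$. Therefore $Q=AP$. ∎

### B. Random Samples

Exact recovery by a volume criterion needs samples on the boundary. We allow any latent distribution $\pi$ on $P$ with $\pi\ge\rho\,\nu_P$ for some $\rho\in(0,1]$. The remaining mass is arbitrary.

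For example, draw uniformly from $P[1+1/r]$ and pull the points outside $P$ radially back to its boundary. This gives $\rho\ge1/2$.

**Theorem 3 (Sample Complexity).** *Let $\kappa(P)\le k$ and $\zeta\in(0,1/2)$. Suppose that the columns of $S_g$ are drawn independently from $\pi$ and that*
$$N\ge\frac{k^{C}}{\rho}\log\frac{2}{\rho\zeta}.\tag{6}$$
*Then $S_g$ is $(k,\delta_k)$-scattered with probability at least $1-\zeta$.*

*Proof.* The proof has two steps.

*Step 1: The polytopes of complexity at most $k$ have VC dimension $O(k^5)$.*

Such a polytope has at most $k$ orbits of facets. By (F3), it is cut out by at most $k$ inequalities within a fixed closed chamber of its group. Any point can be moved into this chamber by at most $k$ reflections, each in a bounding hyperplane whose inequality the point violates. There are at most $r$ bounding hyperplanes.

Membership can therefore be decided with $O(kr^2)$ arithmetic operations and comparisons, using $O(kr)$ real parameters. By (F4), the VC dimension is $O(k^2r^3)$. The complements have the same VC dimension.

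*Step 2: Every large complement contains a sample.*

If $\nu_P(\mathrm{bd}(P)\setminus Q)>\delta_k$, then the complement of $Q$ has $\pi$-probability at least $\rho\delta_k$. By (F5) and (6), with probability at least $1-\zeta$ every such complement contains a column of $S_g$. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold with probability at least $1-\zeta$.*

1. *If $\mathcal F=\{P\}$, the Det-Max solutions are the true factors up to a linear symmetry of $P$.*
2. *If $\mathcal F$ consists of all polytopes of complexity at most $k$, every solution satisfies $H_*Q_*=H_gP$.*
3. *Let $\mathcal F$ consist of all feature polytopes of complexity at most $k$, and let $P\in\mathcal F$ have no ambiguous set. Then every solution equals $(H_g,S_g)$ up to a signed permutation. Under the same relabeling, $Q_*$ has the true nonnegative indices and the true groups.*

*Proof.* Combine Theorems 2 and 3, and use Proposition 2 for the last statement. The nonnegative indices and the groups can be read off from the facets. ∎

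For the array example of Section III, polynomially many samples reveal the mixing matrix, the rows and the columns. These samples touch a vanishing fraction of the facets as $n$ grows.

Some dependence on $k$ is necessary, even for a known polygon. Cut one corner from a regular hexagon centered at the origin, creating an edge of mass $1/k$ for large $k$. The copy rotated by $60^\circ$ has the same area and misses only $O(1/k)$ of the cone measure. Hence $\Omega(k)$ samples from $\nu_P$ are needed to exclude it.

### C. Perturbed and Interior Samples

We say that $Q$ is *$\theta$-close* to $P$ if $P[(1+\theta)^{-1}]\subseteq Q\subseteq P[1+\theta]$.

**Theorem 4 (Stability).** *Let $\kappa(P)\le k$. Each statement below holds whenever its value of $\theta$ is at most $1$.*

*(a) Let $S_g$ be $(k,\delta_k)$-scattered, and let the columns of both $E$ and $-E$ lie in $\tau(P-z_P)$. Suppose that $Q\supseteq\mathrm{conv}(S_g+E)$, $\kappa(Q)\le k$, and $\mathrm{vol}(Q)\le\mathrm{vol}(P[1+\tau])$. Then $Q$ is $\theta$-close to $P$ with $\theta=k^C\tau$.*

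*(b) Let the columns of $S_g$ be independent and uniform in $P$, let $\mathcal F$ be as in Theorem 2, and let $\zeta\in(0,1/2)$. With probability at least $1-\zeta$, at every optimum of (2) the polytope $A^{-1}Q_*$ is $\theta$-close to $P$ with $\theta=k^C\log(N/\zeta)/N$.*

In (a), the polytope $P[1+\tau]$ contains the perturbed samples. The volume hypothesis therefore holds for the optimizer whenever this dilate is a candidate. This is the case if $z_P=0$, or if the model includes an offset.

*Proof.* (a) Take $z_P=0$. Lemma 1(a) gives
$$P/k\subseteq\mathrm{conv}(S_g)\subseteq Q+\tau P.$$
Since $\tau\le1/(2k)$, comparing support functions yields $P\subseteq2kQ$. Hence $Q'=(1+2k\tau)Q$ contains $\mathrm{conv}(S_g)$, and its volume is at most $(1+6k^2\tau)\mathrm{vol}(P)$. By Lemma 1(b), $d(P,Q')\le12k^2\tau$. Theorem 1 completes the argument.

(b) Apply (F5) to the uniform distribution, with the VC bound from the proof of Theorem 3. With probability at least $1-\zeta$, every candidate containing the samples misses a fraction at most $v=O(k^5\log(N/\zeta)/N)$ of $P$. An optimal candidate has volume at most $\mathrm{vol}(P)$, so $d(P,A^{-1}Q_*)\le2v$. Theorem 1 again applies. ∎

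## V. Proof of the Rigidity Theorem

Closeness in volume shows only that *most* facets of one polytope are near facets of the other. Theorem 1 needs this for all facets, including those of exponentially small mass. We close this gap by showing that a reflection of $Q$ has only polynomially many essentially different conjugates under the group of $P$. A union bound over these conjugates then replaces a union bound over facets.

We write $a\lesssim b$ for $a\le k^Cb$. A polytope is *isotropic* if its uniform distribution has mean zero and identity covariance.

In Lemmas 2–4, $P$ is isotropic, $\kappa(P)\le k$, and $G$ is a group as in Definition 1. The elements of $G$ preserve the mean and the covariance, so they are orthogonal. A unit vector $\alpha$ with $R_\alpha\in G$ is called a *root*.

Let $\mathcal N_P$ be the set of facet normals, scaled so that the facets are $\langle p,x\rangle=1$. The gauge of $P$ is
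$$g_P(x)=\max_{p\in\mathcal N_P}\langle p,x\rangle.$$
By (F1), $g_P$ is $1$-Lipschitz, every normal has $\|p\|\le1$, and $\|x\|\le k\,g_P(x)$.

Let $\mu$ be the probability measure with density $e^{-g_P}/(r!\,\mathrm{vol}(P))$. Under $\mu$, the point $x/g_P(x)$ has law $\nu_P$, and $g_P(x)$ has the Gamma law with shape $r$. Consequently:

- $\nabla g_P(x)$ belongs to each $G$-orbit of normals with probability at least $1/k$;
- $\mathbb E\|x\|^2\le k^4$.

### A. Most Facets Match

**Lemma 2.** *Let $Q$ be isotropic with $\kappa(Q)\le k$. Let $\varepsilon=d(P,Q)$, $\beta\in(0,1)$ and $t=\beta/(8k^3)$. With $\mu$-probability at least $1-\beta$, the function $g_P$ is linear on $x+t\mathcal B_1$ and*
$$\|\nabla g_Q(x)-\nabla g_P(x)\|\le128k^5\varepsilon/\beta^2.$$

*Proof.* The reflecting hyperplanes of $G$ cut any line into at most $k+1$ intervals. By (F3), on each interval $g_P$ is a maximum of at most $k$ affine functions. So $g_P$ has at most $2k^2$ breakpoints on the line. The same is true of $g_Q$.

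The conditional density of $\mu$ on a line is at most $1/2$, because its logarithm is $1$-Lipschitz. Hence, outside an event of probability $4k^3t=\beta/2$, both gauges are affine on all $r$ segments $x+[-t,t]e_j$. We may also assume that both are differentiable at $x$. With $p=\nabla g_P(x)$, the points $x\pm te_j$ then lie in the convex cone $\{g_P=\langle p,\cdot\rangle\}$. Therefore so does $x+t\mathcal B_1$.

Put $D=g_Q-g_P$. Integration over level sets gives
$$\int|e^{-g_P}-e^{-g_Q}|=\int_0^\infty e^{-s}\,\mathrm{vol}\big(s(P\triangle Q)\big)\,ds=r!\,\mathrm{vol}(P\triangle Q).$$
Thus $\mathbb E|1-e^{-D}|=\varepsilon$.

Let $h=8k\varepsilon/\beta$. The gradient bound is trivial if $h=0$ or $h>1$, so assume $0<h\le1$. Markov's inequality gives $\mu\{|D|>h\}\le2\varepsilon/h$. Translation by $te_j$ multiplies the density by at most $e^t\le2$. So, outside a further event of probability $4k\varepsilon/h=\beta/2$, we have $|D|\le h$ at $x$ and at every $x+te_j$. Then
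$$|\partial_jD(x)|\le2h/t=128k^4\varepsilon/\beta^2$$
for every $j$, which proves the claim. ∎

### B. Small Rotations Are Visible

For an orthogonal matrix $U$, let $\Delta(U)=d(P,UP)$. This quantity vanishes on $G$ and satisfies
$$\Delta(U^{-1})=\Delta(U),\qquad\Delta(UV)\le\Delta(U)+\Delta(V).\tag{7}$$

**Lemma 3.** *Let $\gamma=2^{-14}k^{-15}$. If $U$ is orthogonal and $\|U-I\|\le\gamma$, then $\|U-I\|\le\Delta(U)/\gamma$.*

*Proof.* Let $s=\|U-I\|$, and choose unit vectors $v,w$ with $(U-I)v=sw$. Write $p=\nabla g_P(x)$.

Integration by parts gives $\mathbb E[\langle w,p\rangle\langle w,x\rangle]=1$. By the Cauchy–Schwarz inequality, $\mathbb E\langle w,p\rangle^2\ge k^{-4}$. Since $\|p\|\le1$, the event $|\langle w,p\rangle|\ge k^{-2}/2$ has probability at least $k^{-4}/2$.

Apply Lemma 2 to $Q=U^{-1}P$ with $\beta=k^{-4}/8$. We also have $\mu\{\|x\|>k^2/\beta\}\le\beta$. Hence some $x$ satisfies the conclusions of Lemma 2 together with
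$$\|x\|\le k^2/\beta,\qquad|\langle w,p\rangle|\ge k^{-2}/2 .$$
For this point, $\|Ux-x\|_1\le\gamma k^3/\beta<t$. Thus $\nabla g_P(Ux)=p$, and so $\nabla g_Q(x)=U^Tp$. It follows that
$$\frac s{2k^2}\le\|(U-I)^Tp\|\le2^{13}k^{13}\Delta(U).\qquad∎$$

### C. An Approximate Reflection Symmetry Has Few Conjugates

The next proof uses repeated conjugation to produce an element near the identity. This device is classical in the theory of discrete groups; see, for example, [15]. Here we track the error that it accumulates.

**Lemma 4.** *Let $0<\varepsilon\le\gamma^5/128$, and let $u$ be a unit vector with $\Delta(R_u)\le2\varepsilon$. There are $W_1,\dots,W_m\in G$, with $m\le(2k)^{64}$, such that every point of the orbit $Gu$ is within $4k\varepsilon/\gamma$ of some $W_ju$.*

*Proof.* Call a root $\alpha$ *active* if $|\langle u,\alpha\rangle|>2\varepsilon/\gamma$. The proof has two steps.

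*Step 1: Two orthogonal active roots cannot both satisfy $|\langle u,\alpha\rangle|\le1/8$.*

Suppose that $\alpha,\alpha'$ are such roots. Choose their signs so that $s=\langle u,\alpha\rangle$ and $s'=\langle u,\alpha'\rangle$ are positive. The map $U=R_\alpha R_uR_\alpha R_u$ is a rotation in the plane of $u$ and $\alpha$, with
$$\Delta(U)\le4\varepsilon,\qquad\lambda:=\|U-I\|=4s\sqrt{1-s^2}\le\tfrac12 .$$
If $\lambda\le\gamma$, Lemma 3 would give $s\le2\varepsilon/\gamma$. Thus $\lambda>\gamma$. In the same way, $4s'>\gamma$.

All maps below preserve the three-dimensional space spanned by $\alpha,\alpha',u$, and fix its orthogonal complement pointwise. Use an orthonormal basis of this space that begins with $\alpha,\alpha'$, and write $u=(s,s',c)$. The axis of $U$ is
$$b=(0,c,-s')/\sqrt{1-s^2}.$$
For a unit vector $y$, let $U_y$ be the rotation about the oriented axis $y$ through the same signed angle as $U=U_b$. For an orthogonal map $V$ of this space, we have $VU_yV^{-1}=U_{\det(V)Vy}$.

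Define
$$b_0=-R_{\alpha'}b,\qquad b_{n+1}=U_{b_n}b,\qquad\ell_n=\|b_n-b\|.$$
Then $U_{b_0}=R_{\alpha'}UR_{\alpha'}$ and $U_{b_{n+1}}=U_{b_n}UU_{b_n}^{-1}$. By (7) and induction,
$$\Delta(U_{b_n})\le4\varepsilon(2^{n+1}-1).\tag{8}$$
The initial distance $\ell_0=2s'/\sqrt{1-s^2}$ lies in $(\gamma/2,1/2]$. The rotation $U_{b_n}$ moves $b$ by $\lambda$ times the distance from $b$ to its axis. Therefore
$$\ell_{n+1}=\lambda\ell_n\sqrt{1-\ell_n^2/4}\in[\gamma\ell_n/2,\ \ell_n/2].\tag{9}$$

Let $n\ge1$ be the first index with $\ell_n\le\gamma/2$. Since $\gamma/2<\ell_{n-1}\le2^{-n}$, we have $2^n\le2/\gamma$. For $V=U_{b_n}U^{-1}$, (7) and (8) give
$$\Delta(V)\le16\varepsilon/\gamma .$$
There is a rotation at distance $\ell_n$ from $I$ that takes $b$ to $b_n$, and it conjugates $U$ to $U_{b_n}$. Hence
$$\|V-I\|=\|U_{b_n}-U\|\le2\ell_n\le\gamma .$$
On the other hand, evaluating $U_{b_n}-U$ at $b$ and using (9) gives
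$$\|V-I\|\ge\ell_{n+1}\ge(\gamma/2)^2\ell_{n-1}>\gamma^3/8 .$$
Lemma 3 now yields $\gamma^3/8<16\varepsilon/\gamma^2$. This contradicts the assumption on $\varepsilon$.

*Step 2: A subgroup of polynomial index almost fixes $u$.*

Choose a maximal family $\alpha_1,\dots,\alpha_f$ of mutually orthogonal active roots. By Bessel's inequality, at most $63$ of them have $|\langle u,\alpha_i\rangle|>1/8$. Step 1 allows at most one more, so $f\le64$.

Let $G_0$ be the subgroup that fixes every $\alpha_i$. The group $G$ permutes at most $2k$ roots, so $G_0$ has index at most $(2k)^{64}$.

By (F3), every element of $G_0$ is a product of at most $k$ reflections that belong to $G_0$. The roots of these reflections are orthogonal to all the $\alpha_i$, so by maximality they are inactive. Each such reflection moves $u$ by at most $4\varepsilon/\gamma$. Thus every element of $G_0$ moves $u$ by at most $4k\varepsilon/\gamma$. Take the $W_j$ to be representatives of the left cosets of $G_0$. ∎

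### D. Proof of Theorem 1

By affine invariance, we may take $P$ isotropic. We assume $0<\varepsilon\le k^{-C_0}$, with $C_0$ large enough for the finitely many estimates below. The proof has three steps.

*Step 1: We may take $Q$ isotropic as well.*

For $y\in Q$, the set $\frac r{r+1}(P\cap Q)+\frac1{r+1}y$ lies in $Q$. Its volume is at least $(1-\varepsilon)\mathrm{vol}(P)/e$, which exceeds $\mathrm{vol}(Q\setminus P)$. It therefore meets $P$. This gives $y\in(r+1)P-rP$, so $Q\subseteq2k^2\mathcal B_2$.

The uniform distributions on $P$ and $Q$ have total variation distance at most $\varepsilon$. Hence the covariance $\Sigma$ and the centroid of $Q$ satisfy $\|\Sigma-I\|\lesssim\varepsilon$ and $\|z_Q\|\lesssim\varepsilon$.

The polytope $\widetilde Q=\Sigma^{-1/2}(Q-z_Q)$ is isotropic. Its Hausdorff distance from $Q$ is some $\omega\lesssim\varepsilon$. Since $\mathcal B_2\subseteq\widetilde Q$,
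$$(1-\omega)\widetilde Q\subseteq Q\subseteq(1+\omega)\widetilde Q .$$
It follows that $d(P,\widetilde Q)\lesssim\varepsilon$, and that it suffices to prove the theorem for $\widetilde Q$. We rename $\widetilde Q$ and $d(P,\widetilde Q)$ as $Q$ and $\varepsilon$. If this new $\varepsilon$ is zero, there is nothing left to prove.

*Step 2: Every reflection $R_u$ that preserves $Q$ satisfies*
$$\mathrm{dist}(R_up,\mathcal N_P)\lesssim\varepsilon\qquad\text{for every }p\in\mathcal N_P.\tag{10}$$

Since $R_uQ=Q$, we have $\Delta(R_u)\le2\varepsilon$. Take $W_1,\dots,W_m$ from Lemma 4, and put
$$R^{(j)}=R_{W_ju}=W_jR_uW_j^{-1}.$$
By (7), $\Delta(R^{(j)})\le2\varepsilon$.

Apply Lemma 2 to each polytope $R^{(j)}P$ with $\beta=1/(2km)$, and note that $1/\beta\lesssim1$. With probability at least $1-1/(2k)$, the normal $p_0=\nabla g_P(x)$ satisfies
$$\mathrm{dist}(R^{(j)}p_0,\mathcal N_P)=\mathrm{dist}(p_0,R^{(j)}\mathcal N_P)\lesssim\varepsilon\qquad\text{for all }j.\tag{11}$$
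Every orbit has probability at least $1/k$, so every orbit contains a normal that satisfies (11).

Now let $p\in\mathcal N_P$ be arbitrary. Choose $W\in G$ such that $p_0=Wp$ satisfies (11). Choose $j$ with $\|Wu-W_ju\|\le4k\varepsilon/\gamma$. Since $W$ preserves $\mathcal N_P$ and $WR_up=R_{Wu}p_0$,
$$\mathrm{dist}(R_up,\mathcal N_P)=\mathrm{dist}(R_{Wu}p_0,\mathcal N_P)\le\mathrm{dist}(R^{(j)}p_0,\mathcal N_P)+4\|Wu-W_ju\|\lesssim\varepsilon .$$
This proves (10).

*Step 3: Every normal of $Q$ is close to a normal of $P$.*

Let $G'$ be a group for $Q$ as in Definition 1, and let $q\in\mathcal N_Q$. We have $d(Q,P)\le2\varepsilon$. Apply Lemma 2 with the two polytopes interchanged and $\beta=1/(2k)$. It shows that the orbit $G'q$ contains a normal $q_0$ with $\mathrm{dist}(q_0,\mathcal N_P)\lesssim\varepsilon$.

By (F3), $q$ is obtained from $q_0$ by at most $k$ reflections of $G'$. Reflections are isometries, so by (10) each of them increases the distance to $\mathcal N_P$ by at most $k^C\varepsilon$. Hence $\mathrm{dist}(q,\mathcal N_P)\lesssim\varepsilon$.

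Since $P\subseteq k\mathcal B_2$, we obtain $\langle q,x\rangle\le1+k^C\varepsilon$ for all $x\in P$ and $q\in\mathcal N_Q$. This says that $P\subseteq(1+k^C\varepsilon)Q$. Repeating Steps 2 and 3 with $P$ and $Q$ interchanged gives the other inclusion. ∎

## VI. Conclusion

Exact identifiability in PMF requires neither prior knowledge of the polytope nor a sample on each facet. A number of boundary samples polynomial in the complexity $\kappa(P)$ suffices. For feature polytopes without ambiguous sets, the same samples determine which components are nonnegative and which subvectors are sparse.

Three questions remain open: the best exponent in (6), whether Definition 1 can use the full symmetry group in place of a reflection group, and when (2) can be solved efficiently.

## Appendix A. Relevant Preliminaries

**(F1)** An isotropic convex body $K\subset\mathbb R^r$ satisfies $\mathcal B_2\subseteq K\subseteq(r+1)\mathcal B_2$ [16].

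**(F2)** A closed half-space that contains the centroid of a convex body contains at least $1/e$ of its volume [17]. If an affine function is nonnegative on the body, its value at the centroid is at least $1/(r+1)$ of its maximum [18].

**(F3)** Let $G$ be a finite orthogonal group generated by reflections, and suppose that it contains at most $k$ reflections. The following facts are standard [19, Ch. 1].

- Every element of $G$ is a product of at most $k$ of its reflections.
- The subgroup that fixes a given set of vectors is generated by the reflections it contains.
- The reflecting hyperplanes divide the space into chambers. A closed chamber has at most $r$ bounding hyperplanes and meets each orbit exactly once.
- If $x$ and $p$ lie in the same closed chamber, then $\langle Wp,x\rangle\le\langle p,x\rangle$ for all $W\in G$.
- Suppose that a bounding hyperplane strictly separates a point from the open chamber. Reflecting the point in it reduces by one the number of reflecting hyperplanes that do so.

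A group of affine symmetries of a polytope is finite and becomes orthogonal in isotropic coordinates. These facts therefore apply to the groups of Definition 1.

**(F4)** Suppose that the sets of a family are described by $n$ real parameters, and that membership is decided by a fixed algorithm with at most $t$ arithmetic operations and comparisons. Then the family has VC dimension $O(nt)$ [20].

**(F5)** Let such a family have VC dimension $V$, and let $v,\zeta\in(0,1)$. Draw
$$N\ge Cv^{-1}\big(V\log(2/v)+\log(2/\zeta)\big)$$
independent samples from any distribution. With probability at least $1-\zeta$, every member of the family with probability at least $v$ contains a sample [21].

## Appendix B. Proof of Proposition 2

Suppose that $P$ has no ambiguous set and that $Q=AP$ is a feature polytope. The map $A$ sends walls to walls, since these are the facets through the origin. Each nonnegative coordinate of $Q$ is therefore a positive multiple of one of $P$, and this correspondence is a bijection. The multiple is $1$, because both coordinates have maximum $1$.

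Let $l$ be a signed index of $Q$. Put $a=A^Te_l$ and $v=A^{-1}e_l$, so that $\langle a,v\rangle=1$. By the preceding paragraph, $v$ is supported on $I_s$.

Let $\Sigma$ be the covariance of $P$. A signed coordinate is uncorrelated with all other coordinates. Applied to $Q$, this gives $\Sigma a=cv$ with $c>0$. Applied to $P$, it shows that $a$ and $v$ have the same support $T\subseteq I_s$ and the same signs. After sign changes, both are positive on $T$.

The map $p\mapsto q=A^{-T}p$ is a bijection between the outer normals of $P$ and those of $Q$. Hence $\langle p,v\rangle=q_l\in\{0,\pm1\}$. Changing the sign of $q_l$ shows that $p-2\langle p,v\rangle a$ is again an outer normal of $P$. Some $q$ has $q_l\ne0$, so $a_i\in\{\frac12,1\}$ on $T$. Changing the sign of one entry of $p$ shows likewise that $v_i\in\{\frac12,1\}$ on $T$.

Let $J$ be a group that meets $T$, and let $\mathbf 1_J$ be its indicator vector. Then $\langle\mathbf 1_J,v\rangle=1$. So $J\cap T$ consists of one index with $v_i=1$, or of two indices with $v_i=\frac12$. Moreover, $\mathbf 1_J-2a$ is an outer normal.

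Each term of $\sum_{i\in T}a_iv_i=1$ is at least $\frac14$, so $|T|\le4$. We rule out $|T|\ge2$.

- **$|T|=2$.** Both products equal $\frac12$. If $v=(\frac12,\frac12)$, then $T$ satisfies (i). If $v=(1,1)$, then $a=(\frac12,\frac12)$ and $T$ satisfies (ii). The case $v=(1,\frac12)$ is impossible, because the second index lies in some group.
- **$|T|=3$.** Label $T$ so that the products are $\frac12,\frac14,\frac14$. If $v_1=1$, then $\{2,3\}$ satisfies (i). Otherwise $a_1=1$. No group can then meet $T$ in $\{2,3\}$, since $\mathbf 1_J-2a$ would have an entry $-2$. Subtracting $2a$ exchanges the remaining intersections $\{1,2\}$ and $\{1,3\}$, so $\{2,3\}$ satisfies (ii).
- **$|T|=4$.** All entries of $a$ and $v$ on $T$ equal $\frac12$, and $T$ satisfies (ii).

Thus $|T|=1$ and $a=v$ is a standard basis vector. Hence $A$ is a signed permutation.

Conversely, suppose that $T$ is ambiguous. If $T=\{i,j\}$, the identity
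$$|x_i|+|x_j|=\max(|x_i+x_j|,|x_i-x_j|)$$
gives a linear change of variables that turns a pair of type (i) into a pair of type (ii). Its inverse does the opposite. If $|T|=4$, the reflection $I-\frac12\mathbf 1_T\mathbf 1_T^T$ permutes the outer normals and preserves the walls. In each case, a matrix that is not a signed permutation maps $P$ onto a feature polytope. ∎
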